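# On the Identification of Analytic Chaotic Systems from One Undithered Bit per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Extended Dynamic Mode Decomposition (EDMD) with quantized data relies on adding fresh dither to every sample. This paper shows that a chaotic system can be identified from one undithered bit per sample, however large its entropy. The bit is the sign of a known smooth function of the state, obtained from any nominal sensor by an arbitrarily small random distortion that is drawn once. The system is an analytic embedding with an invariant measure that has the Kolmogorov property, has dimension greater than two, and does not concentrate near analytic hypersurfaces. Almost surely, if the threshold surface cuts this measure, the statistics of the bits determine the map exactly. Uniqueness holds among all analytic embeddings, equipped with invariant measures from a prescribed family of positive dimension and low metric entropy. For attractors with exponential convergence to equilibrium and a known complexity bound, one trajectory then gives a consistent estimate of the map and of the unquantized EDMD matrix. No convergence rate is claimed.

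**Index Terms:** System identification, EDMD, quantization, chaos.

## I. Introduction

Data-driven models are often learned from measurements that have passed through a quantizer. Maity and Goswami [1] analyzed how this affects EDMD [2], the standard least-squares approximation of the Koopman operator. They showed that dither quantization acts as a regularizer in the large data regime. They left the recovery of the unquantized estimate open for nonlinear dictionaries, and cautioned that other quantizers may behave differently. Part of their motivation is the data-rate theorem [3], by which stabilization is impossible below a critical word length. This raises a basic question: without dither, does identification also have a critical word length?

There is a good reason to expect one. A fixed comparator splits the state space into two sets. If the entropy of the system exceeds $\log 2$, the Kolmogorov–Sinai theorem shows that even the entire bit sequence cannot determine the state. The snapshots on which EDMD operates are then lost.

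Existing results do not answer the question. Identification with binary sensors usually exploits noise, designed inputs or adaptive thresholds [4], [5]. Delay embedding [6], [7] needs real-valued outputs. So do the closest identifiability results: Botvinick-Greenhouse, Martin and Yang [8] determine a system up to conjugacy from the law of a generic scalar output, and Shumaylov *et al.* [9] relate chaos to uniqueness from full-state trajectories. Fitting a chaotic model to symbol statistics was proposed by Tang *et al.* [10], and McGoff and Nobel [11] analyze estimation from binary labels. Consistency theorems such as [12] hold up to the class of models with the same output law, and leave that class to be determined.

In this paper, we show that one bit suffices for analytic Kolmogorov systems of dimension greater than two, under a non-concentration condition. For almost every smooth sensor that cuts the invariant measure, no other map in an infinite-dimensional model class produces the same bit statistics (Theorem 1). The map is determined in the original coordinates, and neither hyperbolicity nor a generating partition is required. For attractors with exponential convergence to equilibrium, we obtain a consistent estimator of the unquantized EDMD matrix (Theorem 2).

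The proof uses chaos to give exponentially many small pieces of the threshold surface their own binary words. A wrong model must match the probability of each word, and an analytic class is too small to do so. Comparing a perturbation with a covering number is the method of prevalence [7], [13], and our slices are constructed by the energy method of Marstrand, Kaufman and Mattila [14]. The main new step is Lemma 6.

Section II gives the background and Section III states the problem. Section IV contains the results, Section V gives examples and obstructions, and Section VI concludes. Theorem 1 is proved in the Appendix.

*Notations:* $B(x,r)$ is an open Euclidean ball, $\|\cdot\|_\infty$ is the uniform norm, and $W_1$ is the Wasserstein distance. We write $g_*\nu$ for a push-forward and $\lambda(u)=\int u\,d\lambda$. Positive constants $c,C$ may change from line to line.

## II. Background

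### A. Analytic Systems and EDMD

Let $\mathcal M\subset\mathbb R^d$ be a compact connected real-analytic manifold, possibly with boundary. An *analytic embedding* is an injective analytic map $\mathcal M\to\mathcal M$ with invertible derivative. An example is the time-$\Delta t$ map of an analytic differential equation on a trapping ball. We consider
$$x_{t+1}=f(x_t),$$
where $f$ is an analytic embedding with an invariant probability measure $\mu$, and we put $\Lambda=\operatorname{supp}\mu$. A point is *$\mu$-generic* if the empirical measures of its orbit converge weakly to $\mu$.

For a continuous dictionary $\varphi:\mathcal M\to\mathbb R^N$, define
$$\mathcal K(f,\mu)=\Big(\int(\varphi\circ f)\varphi^\top d\mu\Big)\Big(\int\varphi\varphi^\top d\mu\Big)^{\dagger}.\tag{1}$$
If the Gram matrix $\int\varphi\varphi^\top d\mu$ is nonsingular, this is the limit of the unquantized EDMD matrix along any generic trajectory.

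Fix a finite atlas of analytic charts on compact domains. For an integer $l\ge2$, let $\mathcal A_l$ consist of the functions with $|\partial^\alpha F|\le l^{|\alpha|+1}\alpha!$ in every chart. Let $\mathcal G_l$ consist of the maps $g:\mathcal M\to\mathcal M$ with coordinates in $\mathcal A_l$ and
$$l^{-1}|x-x'|\le|g(x)-g(x')|\le l|x-x'|.$$
These sets are compact in the uniform norm. They exhaust the analytic functions and the analytic embeddings, respectively.

Call a metric space *small* if, for some $C$ and every $\delta<1/3$, it has a $\delta$-net with at most $\exp(C\log^C(1/\delta))$ points. Subsets and finite products of small spaces are small. Truncating Taylor series shows that $\mathcal A_l$ and $\mathcal G_l$ are small [15].

### B. One-Bit Quantization without Dither

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For $j\ge1$ and $i\in\mathbb Z^d$, put
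$$\psi_{j,i}(x)=\psi(2^jx-i),\qquad Q_{j,i}=2^{-j}(i+[0,1)^d),\qquad a_j=2^{-j^2}.$$
Given any nominal sensor $h_0\in C^\infty(\mathbb R^d)$ and any $\epsilon>0$, define
$$H=h_0+\epsilon\Big(\zeta+\sum_{j\ge1}a_j\sum_i\xi_{j,i}\psi_{j,i}\Big).\tag{2}$$
Here $\zeta$ is a polynomial of degree at most three with standard Gaussian coefficients, the $\xi_{j,i}$ are uniform on $[0,2)$, and all coefficients are independent. The function $H$ is smooth, and it tends to $h_0$ in $C^\infty(\mathcal M)$ as $\epsilon\to0$.

The sensor is drawn once and is known to the decoder. The data are
$$y_t=\mathbf 1\{H(x_t)>0\}.\tag{3}$$
For $h_0(x)=x^1-\text{const}$, this is the leading bit of one quantized coordinate, with a slightly bent threshold. We say that $H$ *cuts* $\mu$ if
$$\liminf_{r\to0}r^{-1}\mu(|H|<r)>0.$$
In the examples of Section V-A, this holds whenever $H$ takes both signs on $\Lambda$.

## III. Problem Statement

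The bit statistics depend on both the map and its invariant measure, so a model must specify both. Call a family $\mathcal N$ of probability measures *tame* if it is an increasing union of sets $\mathcal N_l$, each of which is small in $W_1$ and satisfies a uniform bound
$$\nu(B(x,r))\le C_l\,r^{\kappa_l},\qquad\kappa_l>0.\tag{4}$$
A *model* is a pair $(g,\nu)$, where $g$ is any analytic embedding and $\nu\in\mathcal N$ is $g$-invariant. Let $p_n(g,\nu)$ be the law of $(y_0,\dots,y_{n-1})$ when $x_0\sim\nu$ and $x_{t+1}=g(x_t)$. An infinitely long trajectory reveals every $p_n(f,\mu)$. We ask whether these laws determine $f$ and $\mathcal K(f,\mu)$.

The main example of a tame family consists of measures that simulation finds exponentially fast. Let $\mathfrak M_l$ be the set of pairs $(g,\nu)$ such that $g\in\mathcal G_l$, $\nu(B(x,r))\le lr^{1/l}$ for all $x$ and $r\le1$, and
$$W_1\big(g^t_*(F_+\mathrm{vol}),\nu\big)\le le^{-t/l}\quad\text{for all }t\ge0,\tag{5}$$
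for some probability density $F_+=\max(F,0)$ with $F\in\mathcal A_l$.

These conditions are closed and force $\nu$ to be invariant, so $\mathfrak M_l$ is compact. Any two members satisfy
$$W_1(\nu,\nu')\le2le^{-t/l}+Cl^t\big(\|g-g'\|_\infty+\|F-F'\|_\infty\big).$$
Optimizing over $t$ shows that $\nu$ is a Hölder function of $(g,F)$. Hence the measures occurring in $\bigcup_l\mathfrak M_l$ form a tame family $\mathcal N_*$.

## IV. Identification with One-Bit Data

### A. Large Data Regime

The following assumptions concern only the true system.

**Assumption 1 (Kolmogorov property).** The system $(f,\mu)$ is mixing. Every Borel set $A$ with $0<\mu(A)<1$ generates a process $\mathbf 1_A(x_t)$ with entropy rate $\mathfrak h(A)>0$.

**Assumption 2 (Dimension).** For $\mu$-almost every $x$,
$$\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}>2.$$

**Assumption 3 (Non-concentration).** There are increasing Borel sets $\Lambda_L$ with $\mu(\Lambda_L)\to1$ and the following property. For each $L$ and each analytic $F\not\equiv0$, there is $\kappa>0$ such that $\mu(\Lambda_L\cap\{|F|<\delta\})=O(\delta^\kappa)$.

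Assumption 3 is a quantitative form of the full rank condition of EDMD, imposed on all analytic dictionaries.

**Theorem 1 (One bit determines the map).** *Let Assumptions 1–3 hold, and fix $h_0$, $\epsilon>0$ and a tame family $\mathcal N$. With probability one, the sensor (2) has the following property. If $H$ cuts $\mu$, then every model $(g,\nu)$ with*
$$p_n(g,\nu)=p_n(f,\mu)\quad\text{for all }n$$
*satisfies $g=f$ on $\mathcal M$ and $\Lambda\subset\operatorname{supp}\nu$.*

*Proof:* See the Appendix. ∎

**Remark 1.** Since $h_0$ is arbitrary, the property is prevalent in the sense of [13]. The exceptional set of sensors depends on the true system and on $\mathcal N$. It does not depend on the competing model.

### B. Recovery of the Unquantized EDMD Matrix

To recover $\mu$ as well, we require $\Lambda$ to be an attractor.

**Assumption 4.** Volume-almost every point of some open neighborhood $W$ of $\Lambda$ is $\mu$-generic.

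Let $\hat p_{n,T}$ be the empirical law of the words of length $n$ in $y_0,\dots,y_{T-1}$. In the spirit of [10], choose
$$(\hat f_T,\hat\mu_T)\in\operatorname*{arg\,min}_{(g,\nu)\in\mathfrak M_l}\ \sum_{n=1}^T2^{-n}\|\hat p_{n,T}-p_n(g,\nu)\|_1.\tag{6}$$

**Theorem 2 (Consistency).** *Let Assumptions 1–4 hold and let $(f,\mu)\in\mathfrak M_l$. With probability one, if $H$ cuts $\mu$, then for every $\mu$-generic initial state,*
$$\|\hat f_T-f\|_\infty+W_1(\hat\mu_T,\mu)\to0\qquad(T\to\infty).$$
*Consequently, $\mathcal K(\hat f_T,\hat\mu_T)\to\mathcal K(f,\mu)$ for every continuous dictionary with nonsingular Gram matrix.*

*Proof:* Enlarge $\mathcal N_*$ by all probability measures of the form $(\nu-c\mu)/(1-c)$, with $\nu\in\mathcal N_*$ and $0\le c<1$. Restricting to $c\le1-1/l$ in the $l$-th piece shows that this family is tame. We apply Theorem 1 to it.

Suppose that $(g,\nu)\in\mathfrak M_l$ has the true word laws. Then $g=f$. Let $c$ be the mass, under the initial density in (5), of the points whose orbit enters $W$. Almost all of these points are $\mu$-generic, because preimages of null sets under $f$ are null.

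If $c<1$, averaging in time gives $\nu=c\mu+(1-c)\nu'$, where $\nu'$ is invariant and $\nu'(W)=0$. The model $(f,\nu')$ also has the true word laws. Theorem 1 then gives $\Lambda\subset\operatorname{supp}\nu'$, a contradiction. Hence $c=1$ and $\nu=\mu$.

By Lemma 3(iv) below, $\nu(H=0)=0$ for all $\nu\in\mathcal N_*$. Therefore each $p_n$ is continuous on $\mathfrak M_l$, the minimum in (6) is attained, and $\hat p_{n,T}\to p_n(f,\mu)$. The objective at $(f,\mu)$ tends to zero, so every limit point of the minimizers has the true word laws and equals $(f,\mu)$. Compactness gives convergence, and (1) gives the last claim. ∎

### C. Finite Data Regime

**Proposition 1.** *In the setting of Theorem 2, for each $\delta>0$ there are $n$ and $\beta>0$ with the following property. Whenever $\|\hat p_{n,T}-p_n(f,\mu)\|_1\le\beta$, every $(g,\nu)\in\mathfrak M_l$ with $\|\hat p_{n,T}-p_n(g,\nu)\|_1\le\beta$ satisfies $\|g-f\|_\infty+W_1(\nu,\mu)<\delta$.*

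*Proof:* The models at distance at least $\delta$ from $(f,\mu)$ form a compact set. It is covered by the increasing open sets $\{p_n\ne p_n(f,\mu)\}$, and hence by one of them. On this compact set, $\|p_n-p_n(f,\mu)\|_1$ has a positive minimum. Take $\beta$ to be one third of it. ∎

Thus finitely many word frequencies suffice for any prescribed accuracy. The argument gives no explicit bound on $n$ or $\beta$.

## V. Examples

### A. Systems That Satisfy the Assumptions

**Proposition 2.** *Suppose that no nonzero analytic function vanishes on $\Lambda$.*

*(a) If $\dim\mathcal M\ge3$, $\mu$ has a positive analytic density and Assumption 1 holds, then Assumptions 2–4 hold and $(f,\mu)\in\mathfrak M_l$ for large $l$.*

*(b) Let $\Lambda\subset\operatorname{int}\mathcal M$ be a topologically mixing uniformly hyperbolic attractor with Sinai–Ruelle–Bowen measure $\mu$. Suppose that it is either an attractor of $f$ with at least two unstable directions, or a non-equilibrium attractor of an analytic flow with time-$\Delta t$ map $f$. Then Assumptions 1–4 hold. Moreover, $(f,\mu)\in\mathfrak M_l$ for large $l$, provided in the flow case that (5) holds.*

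*(c) If $f$ is the time-$\Delta t$ map of any analytic flow preserving $\mu$, then Assumption 1 implies Assumption 3.*

*In all three cases, a sensor that takes both signs on $\Lambda$ cuts $\mu$.*

*Proof:* We use the standard sublevel estimate [16]. If a family of functions on a closed disc is compact in $C^\infty$ and no member has a zero of infinite order, then $\mathrm{vol}(|F|<\delta)\le C\delta^\kappa$ uniformly over the family.

(a) The sublevel estimate gives Assumption 3, and ergodicity gives Assumption 4. Assumption 2 is immediate, and (5) holds with $F$ equal to the density.

(b) We use these standard facts of hyperbolic theory [17]–[19]. The measure $\mu$ is Bernoulli and satisfies Assumption 4. It disintegrates on unstable plaques, or center-unstable plaques for flows, with densities bounded above and below. The leaves are dense in $\Lambda$, vary continuously in $C^\infty$, and are analytic when the system is. For maps, Lipschitz densities supported near $\Lambda$ converge exponentially to $\mu$ when tested against Lipschitz functions.

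Let $u\ge2$ be the dimension of the plaques, and let $x\in\Lambda$. Each plaque meets $B(x,r)$ in volume $O(r^u)$. The plaques of a small fixed size that meet this ball follow the backward orbit of $x$ for $c\log(1/r)$ steps. By invariance and unstable expansion, their union has measure $O(r^\kappa)$. Thus $\mu(B(x,r))=O(r^{u+\kappa})$, which gives Assumption 2 and (4).

A nonzero analytic function cannot vanish to infinite order on a dense analytic leaf. The sublevel estimate on plaques therefore gives Assumption 3.

(c) Take $\Lambda_L$ to be compact sets of generic points. For $x\in\Lambda_L$, the function $F$ is analytic and not identically zero along the flow line of $x$. Apply the sublevel estimate to orbit segments of fixed length through $\Lambda_L$, and use the invariance of $\mu$.

Finally, in each case there is a family of paths of positive measure and bounded length joining $\{H<-c\}$ to $\{H>c\}$. They form a tube in (a), lie in leaves in (b), and are orbit segments in (c). Each path spends length at least $c'r$ in $\{|H|<r\}$, so $H$ cuts $\mu$. ∎

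Part (a) includes all volume-preserving analytic Anosov diffeomorphisms in dimension at least three. Taking powers of one such map gives examples of arbitrarily large entropy.

### B. Exact Grids and Limit Cycles

The distortion of the sensor cannot simply be omitted. Nor does the result extend to limit cycles, such as that of the Van der Pol oscillator simulated in [1].

**Proposition 3.** *Let $\mathcal M=\{|x|\le R\}$, let $\Lambda$ lie in its interior, and suppose only that Assumption 4 holds. Suppose that either*

*(a) the output is a coordinatewise uniform quantizer of any finite word length, and $\mu$ is not carried by its threshold hyperplanes, or*

*(b) $\Lambda$ is a smooth closed curve, and the output is the sign of a smooth function with only simple zeros along $\Lambda$.*

*Then there are analytic embeddings $g_s\ne f$, tending to $f$ as $s\downarrow0$, with invariant measures $\nu_s$ that produce the same output law as $(f,\mu)$.*

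*Proof:* Let $\pi$ be a polynomial vanishing exactly on the threshold hyperplanes in (a), and exactly at the sensor's zeros on $\Lambda$ in (b). Let $\Phi^s$ be the flow of $(R^2-|x|^2)\pi(x)^2e_1$, and put $g_s=\Phi^sf\Phi^{-s}$ and $\nu_s=\Phi^s_*\mu$.

In (a), $\Phi^s$ preserves every cell. In (b), it preserves the sign of the sensor on $\Lambda$ for small $s$. So the output laws agree.

The mean of the first coordinate strictly increases with $s$, so $\nu_s\ne\mu$. If $g_s=f$, almost every point of the nonempty open set $W\cap\Phi^sW$ would be generic for both measures, which is impossible. ∎

## VI. Conclusions

Under Assumptions 1–3, identification within a tame analytic model class has no critical word length. One typical comparator that cuts the invariant measure determines the map, even when it cannot determine the state. For attractors with exponential convergence to equilibrium, it also determines the unquantized EDMD matrix.

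The sensor must be known, and we make no claim that (6) is efficient. Finite-sample rates, unknown sensors, and chaotic measures of dimension at most two are not covered.

## Appendix: Proof of Theorem 1

Dividing $H$ by $\epsilon$, we may take $\epsilon=1$. Probabilities and expectations refer to the sensor. We use without comment that countably many almost sure statements hold simultaneously.

The support of $\psi_{J,i}$ has diameter at most $\tau_J=3\sqrt d\,2^{-J}$. If $z_1,\dots,z_q$ are pairwise more than $\tau_J$ apart, each has a level-$J$ bump that equals one there and vanishes at the other points. Conditioning on all other coefficients shows that
$$(H(z_1),\dots,H(z_q))\ \text{ has a density bounded by }(2a_J)^{-q}.\tag{7}$$

By Assumption 2, we may intersect $\Lambda_L$ with the set where $\mu(B(x,r))\le Lr^{2+1/L}$ for all $r\le1$. Fix $L$, and put $\mu'=\mu|_{\Lambda_L}$ and $\gamma=1/(2L)$. Then
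$$\iint|x-x'|^{-2-\gamma}\,d\mu'd\mu'<\infty.\tag{8}$$

### A. Slices of the Invariant Measure

We treat two cases together.

- *Single slice.* Put $s=1$, $\rho=\mu'$, $Y(x)=H(x)$ and $D(x,x')=|x-x'|$.
- *Double slice.* Fix $k\ge1$ and rational balls $U,V$ with disjoint closures. Put $s=2$, $Y(x)=(H(x),H(f^kx))$ and $D=|x-x'|\,|f^kx-f^kx'|$. Let $\rho$ be the restriction of $\mu$ to $\Lambda_L\cap U\cap f^{-k}(\Lambda_L\cap V)$.

Let $\lambda^r=(2r)^{-s}\mathbf 1\{|Y|_\infty<r\}\rho$. Limits as $r\to0$ are taken along powers of two.

**Lemma 1.** *Almost surely, $\lambda^r$ converges weakly to a finite measure $\lambda$. We denote it by $m$ for the single slice and by $\lambda_k$ for the double slice.*

*(i) Let $K(x,t)\ge0$ be a Borel kernel supported in $|t|_\infty\le r\le1$. It may depend on the $\xi_{j,i}$ but not on $\zeta$. If $u(x)=\int K(x,t)\,dt\le1$ is deterministic and continuous, then*
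$$\mathbb E\Big|\int K(x,Y(x))\,d\rho-\lambda(u)\Big|^2\le Cr^\gamma,$$
*with $C$ independent of $k$.*

*(ii) We have $\mathbb E\lambda\le C\rho$ and $\mathbb E(\lambda\otimes\lambda)\le CD^{-1}\rho\otimes\rho$. Almost surely, $\lambda(B(x,r))=O(r^{\gamma/2})$ uniformly in $x$.*

*(iii) Almost surely, if $H$ cuts $\mu$, then $m\ne0$ for some $L$. If $m(U)m(V)>0$, then $\lambda_k$ and $\lambda_{k+1}$ are both nonzero for some $k$.*

*(iv) Almost surely, each point of $\operatorname{supp}\lambda_k$ is a limit of points of $\operatorname{supp}m$ where $H\circ f^k>0$. It is also a limit of such points where $H\circ f^k<0$.*

*Proof:* Condition on the $\xi_{j,i}$. In the double case, write $z=f^kx$ and $z'=f^kx'$. The Gaussian vector
$$\Big(\zeta(x),\ \frac{\zeta(x')-\zeta(x)}{|x'-x|},\ \zeta(z),\ \frac{\zeta(z')-\zeta(z)}{|z'-z|}\Big)$$
is uniformly nondegenerate. To see this, choose a unit linear form $\ell$ that separates $U$ from $V$ by a fixed margin, with $|\ell(x'-x)|\ge c|x'-x|$ and $|\ell(z'-z)|\ge c|z'-z|$. Such a form exists because the last two conditions remove only thin bands from an open cap. Newton interpolation by a cubic in $\ell$ then realizes any unit vector of the four values with bounded coefficients. The single case needs only affine interpolation.

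Let $d_0$ be the smallest factor in $D$. It follows that the density of $(Y(x),Y(x'))$ is at most $C/D$, and that its gradient is at most $C/(Dd_0)$. Its oscillation on $[-r,r]^{2s}$ is therefore at most $Cr^\gamma D^{-1}d_0^{-\gamma}$.

If $K'$ is the difference of two kernels as in (i) with the same $u$, then $\int K'dt=0$. Hence
$$\mathbb E\Big(\int K'(x,Y(x))\,d\rho\Big)^2\le Cr^\gamma\iint d_0^{-2-\gamma}\,d\rho\,d\rho\le Cr^\gamma.$$
The last step uses (8), $\rho\le\mu'$, and $f^k_*\rho\le\mu'$ in the double case. Summing over dyadic $r$, for a countable dense set of $u$, gives the convergence and (i).

The density bounds and Fatou's lemma give the two inequalities in (ii) on open sets, and hence on Borel sets. Thus $\iint|x-x'|^{-\gamma}d\lambda\,d\lambda$ has finite expectation. The bound on balls follows, because $\lambda(B(x,r))^2$ is at most $(2r)^\gamma$ times this integral.

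For (iii), Fatou's lemma gives
$$\mathbb E\liminf_{r\to0}r^{-1}\mu(\{|H|<r\}\setminus\Lambda_L)\le C\mu(\mathcal M\setminus\Lambda_L).$$
The right side tends to zero with increasing $L$. So almost surely, if $m=0$ for every $L$, then $H$ does not cut $\mu$.

Next, write $m^r$ for the approximations of $m$. Mixing gives $\lambda_k^r(\mathcal M)\to m^r(U)m^r(V)$ as $k\to\infty$, and $\liminf_r m^r(U)m^r(V)\ge m(U)m(V)$. Since (i) is uniform in $k$,
$$\mathbb P\big(m(U)m(V)>0,\ \lambda_k=0\big)\to0.$$
This proves the second claim of (iii).

For (iv), let $u:\mathbb R^d\to[0,1]$ be continuous and positive exactly on a rational ball $O$. Let $\chi_r$ be a continuous probability density supported in $(0,r)$. Apply (i) to the kernel
$$u(x)\,(2r')^{-1}\mathbf 1\{|t_1|<r'\}\,\chi_r(\pm t_2).$$
On the event $m(O\cap\{\pm H\circ f^k>0\})=0$, its integral tends to zero as $r'\to0$. Fatou's lemma, followed by $r\to0$, gives $\lambda_k(O)=0$ almost surely on this event. ∎

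### B. Excluding Analytic Coincidences

In this subsection, $\lambda$ is a slice or a deterministic probability measure. The *anchors* of $x$ are $x$ for a single slice, and $x$ and $f^kx$ for a double slice. A deterministic measure has no anchors.

**Lemma 2.** *Fix $N\ge1$, $\delta>0$, a continuous $G:\mathcal M\to\mathbb R^d$, an open set $O$, and $J$. In the double case, assume $\tau_J<\operatorname{dist}(U,V)$. Each of the following holds with probability at least $1-2^{-N}$.*

*(a) Let $E$ be any Borel set on which $|H\circ G|<\delta$ and $Gx$ is more than $\tau_J$ from the anchors of $x$. Then*
$$\lambda(E)\le9N\theta+2\delta a_J^{-3}.$$
*Here $\theta$ is the largest $\lambda|_E$-mass of the preimage of a closed ball of radius $\tau_J$ under $G$ or an anchor map.*

*(b) For a slice, $\lambda(O)\le9N\theta+2\rho(O)a_J^{-2}$, with $\theta$ defined from $\lambda|_O$ and the anchor maps.*

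*Proof:* Consider the $N$-tuples $(x_i)$ for which $|H(Gx_i)|<\delta$ for every $i$, and all anchors and all points $Gx_i$ are pairwise more than $\tau_J$ apart. They form an open set. Let $X$ be its $\lambda^{\otimes N}$-measure.

By (7), weak convergence and Fatou's lemma, $\mathbb EX\le(\delta a_J^{-3})^N$. Choosing points of $E$ one at a time gives $X\ge(\lambda(E)-9N\theta)_+^N$, since each earlier point excludes mass at most $9\theta$. Markov's inequality proves (a).

For (b), use tuples in $O^N$ with separated anchors. Their expected measure is at most $(\rho(O)a_J^{-2})^N$. ∎

For an analytic embedding $g$, let $E_n(g)$ be the set of $x$ for which some $g^tx$ with $0<|t|\le n$ is defined and satisfies
$$|g^tx-x|>2\tau_{n^2},\qquad|H(g^tx)|\le2^{-n^5}.$$

**Lemma 3.** *Almost surely, the following hold for every analytic $F\not\equiv0$, every analytic embedding $g$, and every $\nu\in\mathcal N$.*

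*(i) $m(F=0)=\lambda_k(F=0)=0$.*

*(ii) $\lambda_k\{x:H(gx)=0,\ gx\notin\{x,f^kx\}\}=0$.*

*(iii) $m(E_n(g))\to0$ as $n\to\infty$.*

*(iv) $\nu(|H|\le2^{-n^{27}})\le2^{-3n^{12}}$ for all large $n$.*

*Proof:* Fix $l$. In each part we apply Lemma 2 to every element of a deterministic net whose cardinality is at most the exponential of a polynomial in $J$. Take $N$ to be a sufficiently large power of $J$. By the Borel–Cantelli lemma, the bounds then hold for the entire net for all large $J$.

(i) By Assumption 3, it suffices to treat the functions $F\in\mathcal A_l$ with $\rho(|F|<\delta)\le l\delta^{1/l}$ for all $\delta$. Take a $2^{-J^3}$-net within this set. For a nearest element $F'$, the set $O=\{|F'|<2^{1-J^3}\}$ contains $\{F=0\}$. Lemma 1(ii) gives $\theta=O(2^{-cJ})$, so the bound in Lemma 2(b) tends to zero.

(ii) Use a $2^{-J^3}$-net of $\mathcal G_l$. Let $G$ be nearest to $g$, and put $\delta=J2^{-J^3}$. Apply Lemma 2(a) to the points where $H(gx)=0$ and $gx$ is more than $2\tau_J$ from both anchors. These sets increase to the set in (ii), and the bound tends to zero.

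(iii) Take $J=n^2$, $\delta=2^{1-n^5}$ and a $2^{-n^6}$-net of $\mathcal G_l$. For a net element $g'$, put $G=(g')^t$ when $t>0$. When $t<0$, let $G$ be a fixed $l^{|t|}$-Lipschitz extension of $(g')^t$ to $\mathcal M$, given by Kirszbraun's theorem.

If $g'$ is nearest to $g$, then $|G-g^t|\le l^{2n}2^{-n^6}$ on the domain of $g^t$. On the part of $E_n(g)$ corresponding to $t$, we therefore have $\theta\le C(l^n\tau_J)^{\gamma/2}$. The sum of the bounds in Lemma 2(a) over the $2n$ values of $t$ tends to zero.

(iv) Take $J=n^{13}$, $G=\mathrm{id}$, $\delta=2^{1-n^{27}}$ and a $2^{-n^{28}}$-net of $\mathcal N_l$. By (4) and Lemma 2(a), every net element satisfies $\nu'(|H|<\delta)\le2^{-cn^{13}}$. For the element nearest to $\nu$, a Lipschitz cutoff gives
$$\nu(|H|\le\delta/2)\le2^{-cn^{13}}+C\delta^{-1}2^{-n^{28}}.$$
This implies (iv). ∎

### C. Words on the Threshold Surface

Let $w_x\in\{0,1\}^n$ be the word (3) of the $f$-orbit of $x$. Distances between words are Hamming distances.

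**Lemma 4.** *Almost surely, if $m\ne0$, then the bit process has positive entropy and there are $\eta,c>0$ with the following properties.*

*(a) For $m$-almost every $x$, each $p\ge1$ and all large $n$, we have $w_x(t)\ne w_x(t+p)$ for more than $3\eta n$ values of $t<n-p$.*

*(b) For each $b>0$ and all large $n$, every Borel set of $m$-measure at least $b$ contains at least $e^{cn}$ points whose words are pairwise more than $3\eta n$ apart.*

*Proof:* Put $A=\{H>0\}$. Lemma 1(i) with one-sided kernels shows that $m\ne0$ implies $0<\mu(A)<1$. By (7), $\mu(H=0)=0$ almost surely. Assumption 1 gives $\mathfrak h(A)>0$. It also gives
$$c_0=\inf_{p\ge1}\mu(A\triangle f^{-p}A)>0,$$
since every term is positive and the terms tend to $2\mu(A)(1-\mu(A))$. By Lemma 1(ii), $m$-almost every point is $\mu$-generic. Thus (a) holds for every $\eta<c_0/3$.

For (b), the set $A$ depends on the sensor, so we compare it with deterministic sets. Fix a countable family of sets with $\mu$-null boundary that is dense in the measure algebra. Let $\mathrm{Ent}$ be the binary entropy function. Consider a set $A'$ in the family and a rational $\eta<1/10$ with $\mathrm{Ent}(5\eta)<\mathfrak h'/4$, where $\mathfrak h'=\mathfrak h(A')$.

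Let $R_n$ consist of the points whose $A'$-word of length $n$ has probability at most $e^{-n\mathfrak h'/2}$. By the Shannon–McMillan–Breiman theorem and Lemma 1(ii), $m$-almost every point lies in $R_n$ for all large $n$.

Let $\Gamma_n\subset R_n^2$ consist of the pairs whose $A'$-words are at most $5\eta n$ apart. Counting words in a Hamming ball gives $\mu^{\otimes2}(\Gamma_n)\le e^{-n\mathfrak h'/4}$. Lemma 1(ii), the Cauchy–Schwarz inequality and (8) give $\mathbb E\,m^{\otimes2}(\Gamma_n)\le Ce^{-n\mathfrak h'/8}$. So almost surely, for every such $(A',\eta)$,
$$m^{\otimes2}(\Gamma_n)\le e^{-n\mathfrak h'/10}\quad\text{for all large }n.\tag{9}$$

Now choose a rational $\eta<\min(c_0/3,1/10)$ with $\mathrm{Ent}(5\eta)<\mathfrak h(A)/8$, and choose $A'$ with $\mu(A\triangle A')<\eta$. Then $\mathfrak h'\ge\mathfrak h(A)-\mathrm{Ent}(\eta)>\mathfrak h(A)/2$, so (9) applies.

Outside a set whose $m$-measure tends to zero, points lie in $R_n$ and their $A$-word and $A'$-word are less than $\eta n$ apart. Sample $\lceil e^{n\mathfrak h'/30}\rceil$ such points independently from the given set, according to $m$. By (9), with positive probability no pair lies in $\Gamma_n$. Their $A$-words are then more than $3\eta n$ apart. ∎

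The integer part of $\xi_{j,i}$ is a fair bit, independent of its fractional part. We call it the *coin* of the bump. Let $\Sigma_{j,i}$ be the set of states whose bit changes when this coin is raised from zero to one, with all other variables fixed.

**Lemma 5.** *Almost surely, for all large $j$ and all $i$, the inequality $m(Q_{j,i})\ge2^{-(d+1)j}$ implies $\mu(\Sigma_{j,i})\ge a_j^2$.*

*Proof:* Depending on the coin, $\Sigma_{j,i}$ is either $\{-a_j\psi_{j,i}<H\le0\}$ or $\{0<H\le a_j\psi_{j,i}\}$. Lemma 1(i) gives
$$\mathbb E\big|a_j^{-1}\mu'(\Sigma_{j,i})-m(\psi_{j,i})\big|^2\le Ca_j^\gamma.$$
Only $O(2^{dj})$ bumps meet $\mathcal M$. By Chebyshev's inequality and the Borel–Cantelli lemma, all these errors are eventually below $2^{-(d+2)j}$. The claim follows because $m(\psi_{j,i})\ge m(Q_{j,i})$. ∎

### D. Equal Statistics Force Matching Itineraries

**Lemma 6.** *Almost surely, every model $(g,\nu)$ with the same word laws as $(f,\mu)$ satisfies*

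*(A) $\operatorname{supp}m\subset\operatorname{supp}\nu$;*

*(B) $H(f^kx)H(g^kx)\ge0$ for all $x\in\operatorname{supp}m$ and $k\ge1$.*

*Proof:* We show that a violation would force a very unlikely coincidence among the coins. Throughout, $n$ is large and $j=n^6$.

*Step 1: The unlikely event.* Fix a model $(g',\nu')$ and a residue class of indices $i$ modulo $3$. The level-$j$ bumps in this class have disjoint supports. Condition on everything except the vector $\sigma$ of their coins, and write
$$\Delta(\sigma)=p_n(f,\mu)-p_n(g',\nu').$$
Call a set $S$ of these coins *resolving* if $\|\Delta(\sigma)-\Delta(\sigma')\|_1\ge a_j^2$ whenever $\sigma\ne\sigma'$ agree outside $S$. This property depends only on the conditioned variables.

Once the coins outside a resolving set are fixed, at most one choice of those inside gives $\|\Delta\|_1<a_j^2/2$. Hence the event
$$\|\Delta\|_1<a_j^2/2\quad\text{and there is a resolving set with }|S|\ge e^{\sqrt n}\tag{10}$$
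has probability at most $2^{-e^{\sqrt n}}$.

For each $l$, and each $O$ that is empty or a rational ball, fix a $2^{-n^{28}}$-net within the models with $g\in\mathcal G_l$, $\nu\in\mathcal N_l$ and $\nu(O)=0$. It has at most $\exp(Cn^C)$ elements. Almost surely, for each $(l,O)$ and all large $n$, the event (10) fails for every net element and every residue class.

Let $(g,\nu)$ have the true word laws, and let $(g',\nu')$ be a nearest net element. Couple $\nu$ and $\nu'$ optimally. Outside an event of probability $2^{-n^{28}/2}$, the two orbits stay within $2l^n2^{-n^{28}/2}$ of each other for $n$ steps. Their words then agree unless the $g$-orbit visits $\{|H|\le2^{-n^{27}}\}$. By Lemma 3(iv),
$$\|\Delta\|_1\le2\big(2^{-n^{28}/2}+na_j^3\big)<a_j^2/2.$$
It therefore suffices to construct a large resolving set whenever (A) or (B) fails.

*Step 2: Localization.* We treat failure of (A) first, so that (A) may be used when treating failure of (B). In case (A), put $k=1$. Take $\eta$ from Lemma 4 and an integer $p_0\ge\max(k,10/\eta)$. Choose $l$ so that $f,g\in\mathcal G_l$ and $\nu\in\mathcal N_l$.

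Neither $f$ nor $g$ has finite order, since the bits have positive entropy. By Lemma 3(i), the zero set of
$$\prod_{p\le p_0}|f^px-x|^2\,|g^px-x|^2$$
is $m$-null. So there is a rational ball $B$ with $m(B)>0$, on whose closure this product does not vanish, and which has one further property:

- in case (A), $\nu(B)=0$;
- in case (B), $H\circ f^k$ and $H\circ g^k$ have constant, strictly opposite signs on $\overline B$.

In case (B), let $e$ be the bit of $f^kz$ for $z\in B$. Use the net with $O=B$ in case (A), and with $O=\emptyset$ in case (B).

In case (A), $\nu'$-almost no orbit visits $B$, and everything below that concerns orbits of $g$ or $g'$ is omitted. In case (B), every point of $\operatorname{supp}m$ has a full backward $g$-orbit, because $g(\operatorname{supp}\nu)=\operatorname{supp}\nu$.

The *bump of $x$* is the support of the $\psi_{j,i}$ with $x\in Q_{j,i}$. Call $x\in B\cap\operatorname{supp}m$ *good* if:

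- its bump lies in $B$, and its cube has $m$-mass at least $2^{-(d+1)j}$;
- $x\notin E_n(f)\cup E_n(g)$;
- the inequality of Lemma 4(a) holds for all $p\le p_0$.

The $m$-measure of the good points tends to $m(B)$. By Lemma 4(b), we may select at least $e^{cn}$ good points whose words are pairwise more than $3\eta n$ apart.

*Step 3: Patterns.* For a good $x$ and $|t|\le n$, put $\omega^g_x(t)=*$ if $|H(g^tx)|\le2^{-n^5}$. Otherwise, let $\omega_x^g(t)$ be the bit of $g^tx$. Define $\omega^f_x$ in the same way.

Stars are more than $p_0$ apart. Indeed, $|g^tx-x|\le2\tau_{n^2}$ at every star. Two stars at distance $p\le p_0$ would give $|g^px-x|\le2(l^{p_0}+1)\tau_{n^2}$, contrary to the choice of $B$. Hence any $n$ consecutive positions contain at most $\eta n/5$ stars.

Suppose that a $g'$-orbit $z_0,\dots,z_{n-1}$ visits the bump of $x$ at time $t$. Then, for all $s$,
$$|z_s-g^{s-t}x|\le l^{2n}\big(\tau_j+2^{-n^{28}}\big)=o(2^{-n^5}).$$
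Changing level-$j$ coins changes $H$ by at most $3^da_j$. Thus, for every choice of these coins, the word $y$ of the orbit satisfies
$$y_s=\omega^g_x(s-t)\quad\text{whenever }\omega^g_x(s-t)\ne*.\tag{11}$$
The same holds for $f$-orbits and $\omega^f_x$.

For a pattern $\omega$ and a selected word $w$, define the set of fitting shifts
$$\mathcal D(\omega,w)=\Big\{t\in[0,n):\ \#\{s\in[0,n):\omega(s-t)\notin\{*,w(s)\}\}\le\eta n\Big\}.$$
These sets have two properties.

1. For fixed $\omega$ and $t$, at most one selected word has $t\in\mathcal D(\omega,w)$. Two such words would be at most $2\eta n+\eta n/5$ apart.
2. Elements of $\mathcal D(\omega,w)$ are more than $p_0$ apart, so $|\mathcal D(\omega,w)|\le\eta n/5$. Two elements at distance $p\le p_0$ would give $w(s)=w(s+p)$ outside $2\eta n+\eta n/5$ positions, contrary to Lemma 4(a).

Draw an arrow $x'\to x$ between distinct selected points if $\mathcal D(\omega^f_{x'},w_x)$ or $\mathcal D(\omega^g_{x'},w_x)$ is nonempty. By the first property, each point has at most $2n$ outgoing arrows. The graph is therefore $(4n+1)$-colorable.

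Keep the points of one color whose cubes lie in one residue class. We can do so with at least $e^{cn}/(3^d(4n+1))\ge e^{\sqrt n}$ points, and there are no arrows between them. Their cubes are distinct, since by (11) two points in one cube are joined by an arrow. We claim that their coins form a resolving set.

*Step 4: One test for each coin.* For a kept point $x$, put
$$Z_x=\{0,k\}\cup\{s\in[0,n):\omega^f_x(s)=*\}\cup\mathcal D(\omega^f_x,w_x)\cup\mathcal D(\omega^g_x,w_x).$$
Then $|Z_x|\le2+3\eta n/5\le\eta n$. Let $I_x(y)$ be the indicator that $y=w_x$ outside $Z_x$. Define the test $\Theta_x=vI_x$, where
$$v(y)=\begin{cases}y_0&\text{in case (A)},\\ y_0\mathbf 1\{y_k=e\}-y_k&\text{in case (B)}.\end{cases}$$
Note that $|\Theta_x|\le1$ and that $v$ is nonincreasing in $y_k$.

Suppose that an orbit visits the bump of a kept point $x'$ at time $t$, and let $\omega_{x'}$ be the corresponding pattern. By (11) and $|Z_x|\le\eta n$,
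$$I_x(y)=1\ \Longrightarrow\ t\in\mathcal D(\omega_{x'},w_x).\tag{12}$$
For $x'\ne x$, this set is empty. Hence the coin of $x'$ does not affect $\Theta_x$ on any orbit.

Now raise the coin of $x$, with arbitrary values of the other coins in its class. Bits can change only from zero to one, and only at visits to the bump of $x$. If $I_x=1$ before or after the change, (12) places all such visits in $Z_x$. Thus $I_x$ does not change on any orbit.

Consider an $f$-orbit with $I_x=1$. Since $0\in\mathcal D(\omega^f_x,w_x)$ and $k\le p_0$, we have $k\notin\mathcal D(\omega^f_x,w_x)$, so $y_k$ does not change. Thus $\Theta_x$ can change on an $f$-orbit only if $y_0$ does. In that event the orbit starts in the bump of $x$, so $I_x=1$ by (11), and $y_k=e$ in case (B). The expectation of $\Theta_x$ under $(f,\mu)$ therefore increases by exactly $\mu(\Sigma_{j,i})$. This number does not depend on the other coins in the class, and it is at least $a_j^2$ by Lemma 5.

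Consider next a $g'$-orbit. In case (A), nothing changes for $\nu'$-almost every orbit. In case (B), if the orbit starts in the bump of $x$, then $y_k=1-e$ before and after the change, so $v$ is unchanged. Otherwise $y_0$ is unchanged and $v$ cannot increase. So the expectation of $\Theta_x$ under $(g',\nu')$ does not increase.

We conclude that $\langle\Delta,\Theta_x\rangle$ changes by at least $a_j^2$ with the coin of $x$, and does not depend on the other kept coins. The kept coins are resolving, so (10) occurs for every large $n$. This contradicts Step 1. ∎

### E. Completion of the Proof

Suppose that $H$ cuts $\mu$ and that $(g,\nu)$ has the true word laws. By Lemma 1(iii), choose $L$ with $m\ne0$. Since $m$ has no atoms, there are rational balls $U,V$ with disjoint closures and $m(U)m(V)>0$. Choose $k$ such that $\lambda_k$ and $\lambda_{k+1}$ are nonzero.

Lemma 1(iv) and Lemma 6(B) show that $H\circ g^k=0$ on $\operatorname{supp}\lambda_k$. By Lemma 3(ii), applied to $g^k$, the analytic function
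$$F(x)=|g^kx-x|^2\,|g^kx-f^kx|^2$$
vanishes $\lambda_k$-almost everywhere. Lemma 3(i) forces $F\equiv0$. Since $\mathcal M$ is connected, one factor vanishes identically. The bits have positive entropy, so $g^k\ne\mathrm{id}$, and therefore $g^k=f^k$.

The same argument gives $g^{k+1}=f^{k+1}$. Hence $g^k\circ g=g^k\circ f$, and injectivity yields $g=f$.

Finally, $\operatorname{supp}m$ contains a $\mu$-generic point. By Lemma 6(A), so does the closed $f$-invariant set $\operatorname{supp}\nu$. The orbit closure of this point contains $\Lambda$, so $\Lambda\subset\operatorname{supp}\nu$. ∎
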